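\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{{\rm T}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\hS}{\hat\Sigma}

\begin{document}
\title{Learning a Factor Model via Convex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much data is needed to learn a Gaussian factor model on $M$ variables when the likelihood is regularized by the best possible convex penalty on the inverse covariance matrix. Fix the number of factors and a small target for the Kullback--Leibler loss. If residual variances are uniform, a trace penalty succeeds with $O(M)$ samples. If they are not, we show that the answer is of order $M^{3/2}$, although a nonconvex rank constraint still succeeds with $O(M)$. The lower bound holds for every convex penalty, even after cross-validation over a fixed grid and, with two or more factors, after standardization of the data. The upper bound is attained by a new log-determinant semidefinite program, which needs no assumption on the loadings or on the sizes of the residual variances.
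\end{abstract}

\section{Introduction}

A factor model describes the covariances of $M$ variables through a few common factors and one residual variance per variable. It has order $M$ parameters in place of order $M^2$, and one hopes for a similar saving in data. The set of such models is not convex, so it is common to replace it by a convex penalty on the inverse covariance matrix, in which the log-likelihood is concave.

\citet{Kao13} study this approach, with out-of-sample log-likelihood as the criterion. For uniform residual variances they propose a convex trace penalty, called UTM, and solve it by principal component analysis. Its direct extension to nonuniform variances, called TM, is also convex, but they find that it is biased and that it deteriorates as the variances spread out. They therefore recommend a third method, STM, which optimizes over a scaling of the variables and is no longer convex. This leaves a natural question. Was TM simply the wrong convex penalty, or did convexity have to be given up?

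We show that it had to be given up, and we determine by how much it falls short. If residual variances may differ by a factor $r$, then every convex penalty needs at least of order $M\min\{r,\sqrt M\}$ samples. No symmetry, smoothness or tractability is required of the penalty. In contrast, rank-constrained maximum likelihood needs $O(M)$ samples whatever the value of $r$.

We also show that the exponent $3/2$ is attained. We construct a convex penalty whose estimate respects changes in the units of the variables and is computed by a semidefinite program of polynomial size. It learns every factor model from $O(M^{3/2})$ samples, however ill-conditioned the model is and however concentrated its loadings are.

The closest work in spirit is that of \citet{Celentano22}, who ask how well the best convex penalty can perform in linear regression. There are three differences. First, their penalties are permutation invariant, and ours are arbitrary. Second, they compare limiting errors when the sample size is proportional to the dimension, whereas our gap grows as a power of the dimension. Third, their proof uses approximate message passing, and ours uses a coupling of data sets. Polynomial gaps are known in other problems for restricted families, such as separable penalties \citep{Zhang17} and combinations of given norms \citep{Oymak15}.

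A second line of work analyzes particular penalties. The guarantees of \citet{Chandrasekaran12} and \citet{Meng14} for trace penalties depend on the conditioning of the model and on incoherence assumptions. Our lower bound shows that a convex penalty which is free of such dependence cannot keep a sample size linear in $M$. We know of no earlier convex penalty proved to learn all factor models from $o(M^2)$ samples. For sparse graphical models, \citet{Carter24} show that the usual entrywise penalties depend on the units of measurement, illustrate the harm on star graphs, and propose a nonconvex remedy. Our hard instances resemble their stars. \citet{Kelner24} show that a data-dependent rescaling repairs the Lasso when the covariates follow a factor model.

\section{Problem Formulation}

Let $\calF_K$ be the set of $M\times M$ matrices $F+R$, where $F\succeq0$ has rank at most $K\le M$ and $R\succ0$ is diagonal. Let $\calF_{K,r}$ be the subset in which $r^{-1}I\preceq R\preceq I$. We observe $N$ independent samples from ${\cal N}(0,\Sigma_*)$, where $\Sigma_*=F_*+R_*\in\calF_K$. They form the columns of a matrix $X$, and $S=XX^\tp/N$ is the sample covariance matrix. We write $\Theta_*=\Sigma_*^{-1}$, and $\hT=\hS^{-1}$ for an estimate.

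The loss of an estimate $\Theta$ is
$$D(\Theta)=\tr(\Sigma_*\Theta)-\log\det(\Sigma_*\Theta)-M .$$
This is twice its shortfall in expected out-of-sample log-likelihood, that is, twice a Kullback--Leibler divergence. An estimator is \emph{$\epsilon$-accurate} on a class if $\Pr(D(\hT)\le\epsilon)\ge0.9$ for every $\Sigma_*$ in the class.

We study estimates that solve
\begin{equation}\label{eq:pen}
\min_{\Theta\succ0}\quad \tr(S\Theta)-\log\det\Theta+P(\Theta).
\end{equation}
A \emph{convex penalty} is any convex function $P$ from the positive definite matrices to $\mathbb R\cup\{+\infty\}$ that is finite somewhere. It may depend on $M,N,K,r$ and $\epsilon$, but not on the data. Convex constraints are included. So are convex formulations with auxiliary variables, since these can be minimized out.

We write $\ip AB=\tr(A^\tp B)$, $\|\cdot\|$ for the operator norm, and $\diag(A)$ for the diagonal part of $A$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants.

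\section{Learning Algorithms}

\subsection{Constraining the Number of Factors}

The classical estimate takes $P(\Theta)=0$ if $\Theta^{-1}$ lies in the closure of $\calF_K$, and $P(\Theta)=+\infty$ otherwise. We call it the \emph{rank-constrained} estimate. Its penalty is not convex.

\subsection{Penalizing the Trace}

The inverse of a matrix $F+R\in\calF_K$ has the form $V-G$, where $V=R^{-1}$ and $G\succeq0$ has rank at most $K$. The TM penalty is the least value of $\lambda\tr G$ over decompositions $\Theta=V-G$ with $V$ diagonal and $G\succeq0$. The UTM penalty further requires $V$ to be a multiple of $I$. (Our $\lambda$ is $2\lambda/N$ in the notation of \citealp{Kao13}.) By semidefinite duality, the TM penalty equals
$$\sup\{-\ip Y\Theta:\ \diag(Y)=0,\ Y\preceq\lambda I\}.$$
Here $Y$ plays the role of $S-\hS$, the part of the sample covariance that is discarded as noise. The weakness of TM is that a single threshold $\lambda$ serves variables with very different noise levels.

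\subsection{Choosing the Thresholds Within the Program}

We would like each variable to have its own threshold, chosen by a convex program. To arrange this, we discard a small part of each sample variance and tie the thresholds to the amounts discarded. Fix $\delta>0$ and $\Lambda\ge1$, and let $\kappa=1/(48K)$. Define
\begin{align*}
\calE&=\{E=E^\tp:\ \diag(E)=0,\ \|E\|\le\Lambda,\ |E_{ab}|\le\kappa\text{ for all }a,b\},\\
\calY&=\{T(I+E)T:\ T\succ0\text{ diagonal},\ E\in\calE\},
\end{align*}
and
\begin{equation}\label{eq:csm}
P_{\rm CSM}(\Theta)=\sup_{Y\in\calY}\Big\{\delta\sum_a\log Y_{aa}-\ip Y\Theta\Big\}.
\end{equation}
We call the resulting method \emph{convex scaled maximum-likelihood} (CSM) estimation. The idea of optimizing over a diagonal scaling comes from STM. There the scaling minimizes the objective. Here it maximizes the penalty, which is thus a supremum of affine functions and so convex.

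\begin{proposition}\label{prop:dual}
If $S\succ0$, then (\ref{eq:pen}) with $P=P_{\rm CSM}$ has a unique solution. It is given by $\hS=S-\hat Y$, where $\hat Y$ solves the convex program
\begin{align*}
\max_Y\quad&\log\det(S-Y)+\delta\sum_a\log Y_{aa}\\
{\rm s.t.}\quad&(1-\Lambda)\diag(Y)\preceq Y\preceq(1+\Lambda)\diag(Y),\\
&|Y_{ab}|\le\kappa\sqrt{Y_{aa}Y_{bb}}\quad\text{for }a\ne b.
\end{align*}
Replacing $S$ by $TST$, with $T\succ0$ diagonal, replaces $\hS$ by $T\hS T$.
\end{proposition}

The program has two linear matrix inequalities and $O(M^2)$ second-order cone constraints, so standard interior-point methods apply.

\section{Analysis}

All proofs are in the appendix.

\subsection{When Linearly Many Samples Suffice}

We begin with two benchmarks. Only their dependence on $M$ matters here, and we have not optimized the rest.

\begin{proposition}\label{prop:bench}
Let $0<\epsilon\le1$ and $N\ge CK^4M/\epsilon^2$.
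\begin{enumerate}
\item UTM, with a suitable $\lambda$ of order $\sigma^2\sqrt{M/N}$, is $\epsilon$-accurate on the models in $\calF_K$ with $R_*=\sigma^2I$.
\item The rank-constrained estimate is $\epsilon$-accurate on all of $\calF_K$.
\end{enumerate}
\end{proposition}

Thus neither convexity nor nonuniform residual variances is an obstacle by itself.

\subsection{A Limit on Every Convex Penalty}

The next result concerns their combination. The estimator may choose among several penalties by any data-dependent or randomized rule, such as cross-validation.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le c$, $M\ge CK$ and $r\ge1$. Consider an estimator that is $\epsilon$-accurate on $\calF_{K,r}$.
\begin{enumerate}
\item If its output always solves (\ref{eq:pen}) for one of $J$ given convex penalties, then
$$N\ \ge\ c\,\frac{KM}{\epsilon}\,\min\Big\{r,\sqrt{\frac{M}{JK}}\Big\}.$$
\item If its output always solves (\ref{eq:pen}) for some positive multiple of one given convex penalty, then
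$$N\ \ge\ c\,\frac{KM}{\epsilon}\,\min\Big\{r,\ M^{1/3},\sqrt{\frac MK}\Big\}.$$
\end{enumerate}
\end{theorem}

For a fixed grid of penalties and $r\ge\sqrt{M/K}$, the first bound is of order $\sqrt K M^{3/2}/\epsilon$. Its numerator is the geometric mean of $KM$ and $M^2$, the orders of the parameter counts with and without factor structure. The second bound shows that tuning the penalty coefficient over a continuum does not restore a linear sample size.

The exponent can be explained informally with $K=1$. Consider a variable that is independent of the others. The estimator must discard the sampling noise in its row of $S$, so $P$ must have slope about $\sqrt{M/N}$ in the direction of that noise. Now move to a model in which this variable has residual variance $\tau^{-2}$ and shares a factor with the others, with loadings aligned with the noise. Its row of $\Theta$ moves by about $\tau$ off the diagonal and by about $\tau^2$ on it. Along this move the initial slope of $P$ is about $\tau\sqrt{M/N}-\tau^2\delta$, where $\delta$ is the estimator's downward bias in a typical variance. There are $M$ variances, so $\delta\lesssim\sqrt{\epsilon/M}$. By convexity the slope is no smaller at the new model, where it acts as a bias and must be $O(\sqrt\epsilon)$. Taking $\tau^4=M$ gives $M^{3/2}/N\lesssim\epsilon$.

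This argument uses a variable of small variance, so one might hope to escape it by standardizing the data. One additional factor defeats that remedy.

\begin{proposition}\label{prop:std}
Let $K\ge2$, $0<\epsilon\le c$ and $M\ge CK$. Suppose that (\ref{eq:pen}) is solved with the sample correlation matrix in place of $S$, and that the solution is converted back to the original units. If the resulting estimator is $\epsilon$-accurate on $\calF_K$, then both parts of Theorem \ref{thm:lower} hold with $r=\infty$.
\end{proposition}

\subsection{Attaining the Limit}

\begin{theorem}\label{thm:upper}
There are universal constants $C_1,C$ with the following property. Let $0<\epsilon\le1$, $\ell=\log(e/\epsilon)$ and $M\ge K^3\ell$. Set
$$\Lambda=\Big(\frac{M}{K^3\ell}\Big)^{1/4},\qquad \delta=\frac{C_1}{\Lambda}\sqrt{\frac MN}.$$
If $N\ge CK^{3/2}M^{3/2}\sqrt\ell/\epsilon$, then CSM is $\epsilon$-accurate on $\calF_K$.
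\end{theorem}

The parameters involve nothing about $\Sigma_*$ except the bound $K$. Together, Theorems \ref{thm:lower} and \ref{thm:upper} show that for fixed $K$ and fixed small $\epsilon$, the best convex penalty requires $\Theta(M^{3/2})$ samples, with no logarithmic factor in $M$.

The proof considers a maximizer of (\ref{eq:csm}) at $\Theta_*$. For fixed $K$ and $\epsilon$, this maximizer matters only on a subspace of dimension $O(\sqrt M)$. On the complement it can be replaced by the sampling noise, which the estimator then discards. What remains is the noise in $O(M^{3/2})$ coordinates and a bias of about $\delta$ in each variance. The choice of $\Lambda$ balances the two.

\section{Conclusion}

With nonuniform residual variances, the best convex penalty needs order $M^{3/2}$ samples, while a nonconvex one needs only order $M$. The deterioration that \citet{Kao13} observed in TM therefore has a counterpart for every convex penalty, which supports their move to a nonconvex formulation. We have not analyzed STM itself, and we report no experiments.

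Several questions remain. Our bounds for a single penalty differ by a factor $K\sqrt{\log(e/\epsilon)}$. When the coefficient is tuned over a continuum, we only place the exponent between $4/3$ and $3/2$. Finally, the lower bound is not a statement of computational hardness. It does not cover penalties built from a pilot estimate of the residual variances, or penalties that are convex in another parametrization.

\appendix
\section{Proofs}

For symmetric $Y$ and $\Omega\succeq0$, let $\|Y\|_\Omega=\|\Omega^{1/2}Y\Omega^{1/2}\|_F$. This is nondecreasing in $\Omega$ in the semidefinite order. Let $\phi(x)=x-1-\log x$. Since $\phi(x)=\int_1^x(1-1/u)\,du$,
\begin{equation}\label{eq:phi}
(x-1)^2\le2\max\{x,1\}\phi(x),\qquad (x-2)_+\le2\phi(x).
\end{equation}
We use the fact that the singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \citep[Corollary 5.35]{Vershynin12}. We first prove three lemmas.

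\begin{lemma}\label{lem:loss}
Let $\Theta\succ0$ and $D=D(\Theta)$.
\begin{enumerate}
\item If $D\le1/32$, then $\|\Theta-\Theta_*\|_{\Sigma_*}$ and $\|\Theta^{-1}-\Sigma_*\|_{\Theta_*}$ are at most $4\sqrt D$.
\item If $D+\ip Y{\Theta-\Theta_*}\le\eta$ and $\|Y\|_{\Theta_*}\le\beta\le1/8$, then $D\le2\eta+4\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_k$ be the eigenvalues of $\Sigma_*\Theta$, so that $D=\sum\phi(\mu_k)$. By (\ref{eq:phi}), $|\mu_k-1|\le\sqrt{2\phi(\mu_k)}+2\phi(\mu_k)$. Hence $\|\Theta-\Theta_*\|_{\Sigma_*}\le\sqrt{2D}+2D$. If $D\le1/32$, this is at most $2\sqrt D<1/2$, and so $|1/\mu_k-1|\le2|\mu_k-1|$. This proves part 1. For part 2, $D\le\eta+\beta(\sqrt{2D}+2D)\le\eta+2\beta^2+D/2$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $R_*=I$ and $N\ge M$. With probability at least $0.9$ there is a symmetric $\Xi$ with zero diagonal such that
$$\|\Xi\|\lesssim\sqrt{\frac MN},\qquad \max_{a,b}|\Xi_{ab}|\lesssim\sqrt{\frac{\log 2M}N},\qquad \|S-\Xi-\Sigma_*\|_{\Theta_*}\lesssim\sqrt{\frac{KM}N}.$$
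\end{lemma}
\begin{proof}
Write $X=LZ+W$, where $LL^\tp=F_*$ and $Z,W$ are independent standard Gaussian matrices of sizes $K\times N$ and $M\times N$. Let $\Xi$ be the off-diagonal part of $WW^\tp/N$. The first bound follows from the singular value bound, and the second from Bernstein's inequality and a union bound. Next,
$$S-\Xi-\Sigma_*=L\Big(\frac{ZZ^\tp}N-I\Big)L^\tp+\frac{LZW^\tp+WZ^\tp L^\tp}N+\diag\Big(\frac{WW^\tp}N-I\Big).$$
Since $\|\Theta_*^{1/2}L\|\le1$ and $\|\Theta_*\|\le1$, each term has expected squared $\Theta_*$-norm $O(KM/N)$. Markov's inequality gives the third bound.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $\Omega=V-G\succ0$, where $V$ is diagonal and $G\succeq0$ has rank at most $K$. Put
$$\theta_a=\Omega_{aa},\quad H_0=\{a:V_{aa}>8\},\quad t=\sum_{a\in H_0}\theta_a,\quad \Psi=\sum_a(\theta_a-2)_+ .$$
Then:
\begin{enumerate}
\item $t\le2\Psi+4K$;
\item $\Omega\preceq4K\diag(\Omega)$;
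\item the rows $g_a$ of $G$ satisfy $\sum_{a\notin H_0}\|g_a\|^2\le64K+8t$;
\item $|\ip E\Omega|\le\Psi/4+137K\Lambda^2$ for every $E\in\calE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=V^{-1/2}GV^{-1/2}$ and $q_a=Q_{aa}$. Then $0\preceq Q\prec I$, $\sum q_a\le K$ and $\theta_a=V_{aa}(1-q_a)$. Call $a$ heavy if $q_a>1/2$, and light otherwise. At most $2K$ indices are heavy. A light $a\in H_0$ has $\theta_a>4$, so $\theta_a\le2(\theta_a-2)$. A heavy $a$ has $\theta_a\le2+(\theta_a-2)_+$. This proves part 1.

For $a\ne b$ let $\rho_{ab}=|\Omega_{ab}|/\sqrt{\theta_a\theta_b}\le1$, and let $\rho_{aa}=0$. From $Q^2\preceq Q$ we get $\sum_{b\ne a}Q_{ab}^2\le q_a(1-q_a)$, so $\sum_{b\text{ light}}\rho_{ab}^2\le2q_a$. Hence $\|\rho\|_F^2\le4K+4K^2\le9K^2$. This gives part 2, and also
$$\sum_{a,b\in H_0,\ a\ne b}|G_{ab}|\le3Kt .$$

On $H_0^c\times H_0^c$, both $G$ and $\Omega$ are at most $8I$. So this block of $G$ has trace at most $8K$ and squared Frobenius norm at most $64K$. For $a\in H_0$, the Cauchy--Schwarz inequality for $\Omega$ gives $\sum_{b\notin H_0}\Omega_{ab}^2\le8\theta_a$. So the $H_0\times H_0^c$ block of $G$ has squared Frobenius norm at most $8t$ and nuclear norm at most $\sqrt{8Kt}$. Part 3 follows. Finally, summing over blocks,
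$$|\ip E\Omega|=|\ip EG|\le8K\Lambda+2\Lambda\sqrt{8Kt}+3K\kappa t\le t/8+136K\Lambda^2 ,$$
and part 4 follows from part 1.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dual}}

The feasible matrices with positive diagonal are exactly those in $\calY$, which is therefore convex. The objective is finite at small multiples of $I$. The feasible set on which it is finite is bounded, since there $0<Y_{aa}<S_{aa}$. The objective tends to $-\infty$ if $S-Y$ becomes singular or some $Y_{aa}$ tends to $0$. So a maximizer $\hat Y$ exists.

Put $\hT=(S-\hat Y)^{-1}$. By the first-order condition and concavity, $\hat Y$ attains the supremum in (\ref{eq:csm}) at $\hT$. Hence $-\hat Y=\hT^{-1}-S$ is a subgradient of $P_{\rm CSM}$ at $\hT$, and $\hT$ solves (\ref{eq:pen}). It is unique by strict convexity. The last claim holds because $Y\mapsto TYT$ preserves $\calY$ and changes the objective by a constant. \hfill$\blacksquare$

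\subsection{Proof of Proposition \ref{prop:bench}}

In both parts we may rescale so that $R_*=I$. Work on the event of Lemma \ref{lem:noise}. Comparing the objective at $\hT$ and at $\Theta_*$ gives
$$D(\hT)+\ip{S-\Xi-\Sigma_*}{\hT-\Theta_*}\le\eta:=P(\Theta_*)-P(\hT)-\ip\Xi{\hT-\Theta_*}.$$
By Lemma \ref{lem:loss}, $D(\hT)\le2\eta+CKM/N$.

For UTM, take $\lambda$ to be the bound on $\|\Xi\|$ in Lemma \ref{lem:noise}. Let $\hT=\hat vI-\hat G$ be the optimal decomposition, and write $\Theta_*=I-G_*$. Then
$$\eta\le\lambda\tr(G_*-\hat G)+\ip\Xi{\hat G-G_*}\le2\lambda\tr G_*\le2\lambda K .$$
This proves part 1.

For part 2, let $g=48K\|\Xi\|\lesssim K\sqrt{M/N}$. The diagonal of $\Theta$ is majorized by its eigenvalues, and these are at most the corresponding eigenvalues of $\Sigma_*\Theta$ because $\Sigma_*\succeq I$. So $\sum_a(\Theta_{aa}-2)_+\le2D(\Theta)$ by (\ref{eq:phi}). Lemma \ref{lem:structure}, with $\Lambda=1$ and $E=\Xi/g$, now gives $|\ip\Xi\Theta|\le g(D(\Theta)/2+137K)$ whenever $\Theta^{-1}\in\calF_K$. By continuity this extends to the closure. Thus $D(\hT)\le gD(\hT)+548gK+CKM/N$, which gives the claim. \hfill$\blacksquare$

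\subsection{Proof of Theorem \ref{thm:lower}}

Convexity is used only through the first-order condition for (\ref{eq:pen}):
\begin{equation}\label{eq:foc}
P(\Theta)-P(\hT)\ge\ip{\hS-S}{\Theta-\hT}\qquad\text{for all }\Theta\succ0 .
\end{equation}
Let $\gamma=\sqrt{KM/N}$ and $m=\lfloor M/(2K)\rfloor$. Partition the variables into sets $H_1,\dots,H_m$ of size $K$ and a set $B$ of size $p\ge M/2$. Take $\tau\ge1$ with $\tau^2\le r$ and $\tau^4\le M/K$.

Let $T_i$ be diagonal, equal to $\tau$ on $H_i$ and to $1$ elsewhere. Given a $p\times K$ matrix $A_i$, let $L_i$ be the $M\times K$ matrix equal to $I_K$ on the rows $H_i$, to $A_i$ on the rows $B$, and to zero elsewhere. Our models are
$$\Sigma_i=T_i^{-1}(I+L_iL_i^\tp)T_i^{-1}\in\calF_{K,r}.$$
Their inverses are
$$\Theta_i=T_i(I-Q_i)T_i,\qquad Q_i=L_i(2I+A_i^\tp A_i)^{-1}L_i^\tp .$$
The entries of each $A_i$ will be independent ${\cal N}(0,1/p)$. Since $M\ge CK$, the singular values of $A_i$ then lie in $[1/2,2]$ with probability at least $0.99$. In that case $I\preceq T_i\Sigma_iT_i\preceq6I$.

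\paragraph{Step 1: a bound for all estimators.}
Take $\tau=1$ and data $X=L_1Z+W$, with $Z,W$ standard Gaussian. The $B\times H_1$ block of $\Sigma_1$ is $A_1$. By Lemma \ref{lem:loss}, the same block $\hat A$ of $\hS$ satisfies $\|\hat A-A_1\|_F^2\lesssim\epsilon$ with probability at least $0.8$.

Given $X$ and $Z$, the rows of $A_1$ are independent Gaussians with covariance $(pI+ZZ^\tp)^{-1}$. Among balls of a given radius, a Gaussian puts the most mass on the one centered at its mean. So $\|\hat A-A_1\|_F^2$ stochastically dominates $\chi^2_{pK}/(p+\|Z\|^2)$, which is $\gtrsim KM/(M+N)$ with probability at least $1/2$. Thus $KM/(M+N)\lesssim\epsilon$. For small $\epsilon$ this yields
\begin{equation}\label{eq:info}
\gamma^2\lesssim\epsilon .
\end{equation}
In particular, we may assume that $N/M$ exceeds any given constant.

\paragraph{Step 2: coupled data sets.}
Return to general $\tau$. Let $X_0$ be an $M\times N$ standard Gaussian matrix, and let $E=X_0X_0^\tp/N-I$. Let $E_i$ agree with $E$ on the rows and columns in $H_i$ and vanish elsewhere.

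Write the rows $H_i$ of $X_0$ in polar form as $\zeta_iO_i^\tp$, where $\zeta_i\succ0$ is $K\times K$ and $O_i^\tp O_i=I_K$. Define $A_i=(X_0)_BO_i/\sqrt p$. Then
\begin{equation}\label{eq:plant}
E_{B,H_i}=\sqrt p\,A_i\zeta_i/N .
\end{equation}
Obtain $W_i$ from $X_0$ by replacing its rows $B$ with $(X_0)_B(I-O_iO_i^\tp)+G_iO_i^\tp$, where $G_i$ is a fresh $p\times K$ standard Gaussian matrix. Conditioning on the rows outside $B$ shows that $\sqrt pA_i$ and $W_i$ are independent standard Gaussian matrices. With a fresh standard Gaussian $Z_i$, put
$$X_i=T_i^{-1}(L_iZ_i+W_i).$$
Given $A_i$, the columns of $X_i$ are independent samples from ${\cal N}(0,\Sigma_i)$. Let $S_i$ be their sample covariance matrix, and let $\hT_i=\hS_i^{-1}$ be the estimator's output on $X_i$. We have $T_i(S_i-\Sigma_i)T_i=E+\Delta_i$, where
$$\Delta_i=\frac{W_iW_i^\tp-X_0X_0^\tp}N+\frac{L_iZ_iW_i^\tp+W_iZ_i^\tp L_i^\tp}N+L_i\Big(\frac{Z_iZ_i^\tp}N-I\Big)L_i^\tp .$$

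Call $i$ \emph{good} if the loss of $\hT_i$ under $\Sigma_i$ is at most $\epsilon$, the singular values of $A_i$ and $\zeta_i/\sqrt N$ lie in $[1/2,2]$, and
$$\|E\|\lesssim\sqrt{M/N},\qquad\|E_{H_i,H_i}\|_F\lesssim K/\sqrt N,\qquad\|\Delta_i\|_F\lesssim\gamma .$$
With suitable constants, each $i$ is good with probability at least $0.8$. Indeed, the first term of $\Delta_i$ has Frobenius norm at most $\|W_i-X_0\|_F(\|W_i\|+\|X_0\|)/N$, and $\|W_i-X_0\|_F^2$ has mean $2pK$. The remaining bounds follow as in Lemma \ref{lem:noise}. Hence there is an outcome in which at least $m/2$ indices are good. Fix it. The rest of the proof is deterministic.

For good $i$, define $Y_i$ by
$$\hS_i-S_i+E=E_i+Y_i .$$
Conjugation by $T_i$ does not change $E-E_i$, so $T_iY_iT_i=T_i(\hS_i-\Sigma_i)T_i-E_i-\Delta_i$. Also $\|E_i\|_F\le\sqrt{2K}\|E\|\lesssim\gamma$. Lemma \ref{lem:loss} and (\ref{eq:info}) therefore give
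\begin{equation}\label{eq:good}
\|T_iY_iT_i\|_F\lesssim\sqrt\epsilon,\qquad\|T_i^{-1}(\hT_i-\Theta_i)T_i^{-1}\|_F\lesssim\sqrt\epsilon .
\end{equation}

\paragraph{Step 3: a pair of indices.}
We claim that there are universal constants $C_2,c_2$ such that, if $\tau^2\gamma^2\ge C_2\epsilon$, then every set $\cal I$ of at least $2\tau^4$ good indices contains $i\ne j$ for which
\begin{equation}\label{eq:key}
\ip{\hS_i-S_i+E}{\hT_j-\hT_i}\ge c_2\tau\gamma\sqrt K
\end{equation}
holds both as written and with $i$ and $j$ exchanged.

Let $e_{ij}$ be the Frobenius norm of the rows $H_j$ of $T_iY_iT_i$, and let $f_{ij}=\|E_{H_i,H_j}\|_F$. For each good $i$, $\sum_je_{ij}^2\lesssim\epsilon$ and $\sum_jf_{ij}^2\lesssim\gamma^2$. Averaging over pairs in $\cal I$, we find $i\ne j$ with
$$e_{ij}+e_{ji}\lesssim\sqrt\epsilon/\tau^2,\qquad f_{ij}=f_{ji}\lesssim\gamma/\tau^2 .$$
These conditions are symmetric, so it suffices to prove (\ref{eq:key}) as written. Put $T=T_iT_j$. Then
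$$\|TY_iT\|_F\lesssim\sqrt\epsilon+\tau^2e_{ij}\lesssim\sqrt\epsilon,\qquad
\|TE_iT\|_F\lesssim\tau\gamma+\tau^2f_{ij}+\frac{\tau^2K}{\sqrt N}\lesssim\tau\gamma .$$
For $k\in\{i,j\}$ we have $\|T^{-1}(\hT_k-\Theta_k)T^{-1}\|_F\lesssim\sqrt\epsilon$ by (\ref{eq:good}), and
$$\|T^{-1}(\Theta_k-I)T^{-1}\|_F\le\|I-T_k^{-2}-Q_k\|_F\le2\sqrt K .$$
By the Cauchy--Schwarz inequality, the left side of (\ref{eq:key}) is at least
$$\ip{E_i}{\Theta_j-\Theta_i}-C\tau\gamma\sqrt\epsilon-C\sqrt{\epsilon K}.$$
The matrix $\Theta_j-I$ vanishes on the rows and columns in $H_i$. Using (\ref{eq:plant}),
\begin{align*}
\ip{E_i}{\Theta_j-\Theta_i}&=-\ip{E_i}{\Theta_i-I}\\
&=\frac{2\tau\sqrt p}N\tr\big(\zeta_iA_i^\tp A_i(2I+A_i^\tp A_i)^{-1}\big)-\ip{E_{H_i,H_i}}{(\Theta_i-I)_{H_i,H_i}}\\
&\ge\frac{\tau K}9\sqrt{\frac pN}-\frac{C\tau^2K^{3/2}}{\sqrt N}
\ \ge\ \tau\gamma\sqrt K\Big(\frac1{13}-C\tau\sqrt{\frac KM}\Big).
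\end{align*}
Now $\tau\sqrt{K/M}\le(K/M)^{1/4}$. So (\ref{eq:key}) holds once $M/K$ and $C_2$ are large enough and $\epsilon$ is small enough.

\paragraph{Step 4: part 1.}
Take $\tau^2=\min\{r,\sqrt{m/(4J)}\}$. If this is less than $1$, then (\ref{eq:info}) already gives the result. Otherwise, at least $m/(2J)\ge2\tau^4$ good indices use the same penalty. For any two of them, adding the two instances of (\ref{eq:foc}) gives
$$\ip{\hS_i-S_i}{\hT_j-\hT_i}+\ip{\hS_j-S_j}{\hT_i-\hT_j}\le0 .$$
If $\tau^2\gamma^2\ge C_2\epsilon$, then adding the two instances of (\ref{eq:key}) shows that this sum is positive for some pair, because the terms in $E$ cancel. Hence $\tau^2\gamma^2<C_2\epsilon$, which is the claimed bound.

\paragraph{Step 5: part 2.}
For good $i$, let $u_i=\ip E{\hT_i-I}$. Splitting $E$ into $E_i$ and $E-E_i$, we get
\begin{align*}
|\ip E{\Theta_i-I}|&\lesssim\tau\gamma\sqrt K+K\|E\|\lesssim\tau\gamma\sqrt K,\\
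|\ip E{\hT_i-\Theta_i}|&\lesssim\|T_iET_i\|_F\lesssim\tau\gamma+\gamma\sqrt{M/K}.
\end{align*}
So the $u_i$ lie in $J'\lesssim1+\sqrt M/(\tau K)$ intervals of length $c_2\tau\gamma\sqrt K/2$. Take $\tau^2=c_3\min\{r,M^{1/3},\sqrt{M/K}\}$. As before, we may assume $\tau\ge1$. For small $c_3$ we have $m/(2J')\ge2\tau^4$, so one interval contains $u_i$ for at least $2\tau^4$ good indices.

If $\tau^2\gamma^2\ge C_2\epsilon$, Step 3 gives a pair of these indices with
$$\ip{\hS_i-S_i}{\hT_j-\hT_i}\ge c_2\tau\gamma\sqrt K-(u_j-u_i)>0 .$$
Whichever multiple of $P$ was used on $X_i$, (\ref{eq:foc}) then gives $P(\hT_j)>P(\hT_i)$. Exchanging $i$ and $j$ gives the reverse inequality, a contradiction. Hence $\tau^2\gamma^2<C_2\epsilon$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:std}}

Write the dimension, sample size and number of factors as $M+1$, $N+1$ and $K+1$. Step 1 applies to any estimator, so (\ref{eq:info}) holds. Construct $X_i$ as in Step 2. We add a variable with index $0$ and a strong factor that loads equally on all variables:
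$$\Sigma_i'=\alpha^2{\bf 1}{\bf 1}^\tp+(\alpha^{-2}\oplus\Sigma_i)\in\calF_{K+1}.$$
Draw fresh $\xi_i\sim{\cal N}(0,\Sigma_i)$, and fresh $z,w\sim{\cal N}(0,I_{N+1})$ common to all $i$. Let $s=\|z\|$, and let $O$ be an orthogonal matrix determined by $z$ with first column $z/s$. Given $A_i$, the columns of
$$X_i'=\left(\alpha s\,{\bf 1}e_1^\tp+\begin{bmatrix}w^\tp/\alpha\\ \xi_i\ \ X_i\end{bmatrix}\right)O^\tp$$
are independent samples from ${\cal N}(0,\Sigma_i')$.

Their sample correlation matrix $\hat C_i$ is the Gram matrix of the normalized rows of $X_i'O$. As $\alpha\to\infty$, normalized row $0$ is $(1,0)+O(\alpha^{-2})$, and normalized row $a\ge1$ is $(1,(X_i)_a/(\alpha s))+O(\alpha^{-2})$. Define an invertible linear map $\Phi$, the same for all $i$, by
$$(\Phi u)_0=u_0,\qquad(\Phi u)_a=\alpha s(u_a-u_0)/\sqrt N .$$
Then $\Phi\hat C_i\Phi^\tp\to1\oplus S_i$.

Now take a new observation $\alpha z_0{\bf 1}+(w_0/\alpha,x)$, where $z_0,w_0\sim{\cal N}(0,1)$ and $x\sim{\cal N}(0,\Sigma_i)$. Divide its entries by the sample standard deviations of $X_i'$ and apply $\Phi$. The result is linear in $(z_0,w_0,x)$ and tends to
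$$\sqrt{\frac{N+1}N}\,\Big(\frac{\sqrt N z_0}s,\ x-\frac{\xi_iz_0}s\Big).$$
Let $\tilde\Sigma_i$ be the covariance matrix of the transformed observation. With probability at least $0.95$ we have $\|A_i\|\le2$, $|s^2-N|\lesssim\sqrt N$ and $\|T_i\xi_i\|\lesssim\sqrt M$. On this event the limit of $\tilde\Sigma_i-(1\oplus\Sigma_i)$, conjugated by $1\oplus T_i$, has Frobenius norm $O(\sqrt{M/N})$.

We can therefore fix $\alpha$ so large that, with probability at least $0.9$, both $\Phi\hat C_i\Phi^\tp-(1\oplus S_i)$ and $\tilde\Sigma_i-(1\oplus\Sigma_i)$ have Frobenius norm $O(\gamma)$ after this conjugation. Add this condition to the definition of a good index, with the loss now referring to $X_i'$ and $\Sigma_i'$. There is still an outcome with at least $m/2$ good indices.

In the new coordinates, the estimate solves (\ref{eq:pen}) with input $\Phi\hat C_i\Phi^\tp$ and the convex penalty $\Theta\mapsto P(\Phi^\tp\Theta\Phi)$. The loss is invariant under linear changes of coordinates, so the loss under $\tilde\Sigma_i$ is at most $\epsilon$. Extend $\Sigma_i,\Theta_i,T_i$ by a diagonal entry $1$, extend $E,E_i$ by zeros, and replace $S_i$ by $\Phi\hat C_i\Phi^\tp$. Then (\ref{eq:good}) holds by Lemma \ref{lem:loss} and the triangle inequality, and Steps 3 to 5 apply unchanged. \hfill$\blacksquare$

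\subsection{Proof of Theorem \ref{thm:upper}}

We exhibit an approximate subgradient at $\Theta_*$ that nearly cancels the noise, a strategy familiar from proximal denoising \citep{Oymak16}. By Proposition \ref{prop:dual} we may assume $R_*=I$. Work on the event of Lemma \ref{lem:noise}.

\paragraph{Step 1: a maximizer at the true model.}
Write $Y=\delta T(I+E)T$ with $E\in\calE$. Put $\Omega=T\Theta_*T=T^2-G$, where $G\succeq0$ has rank at most $K$, and use the notation of Lemma \ref{lem:structure}. Up to an additive constant, the expression in (\ref{eq:csm}) at $\Theta_*$ is $-\delta$ times
$$\sum_a\phi(\theta_a)+\ip E\Omega\ \ge\ \frac12\sum_a\phi(\theta_a)-137K\Lambda^2 ,$$
where we used Lemma \ref{lem:structure} and (\ref{eq:phi}). The left side therefore attains its minimum at some $(T,E)$, which we fix. The minimum is at most $0$, as one sees from $\theta_a=1$ and $E=0$. Hence $\Psi\lesssim K\Lambda^2$ and $t\lesssim K\Lambda^2$.

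Stationarity in $T_{aa}$ gives $\theta_a=1-\sum_bE_{ab}\Omega_{ab}$. Setting row and column $a$ of $E$ to zero keeps it in $\calE$, so minimality gives $\sum_bE_{ab}\Omega_{ab}\le0$. Thus $\theta_a\ge1$. It follows that $T\succeq I$ and $|H_0|\le t$.

Let $\tilde\Xi=T^{-1}\Xi T^{-1}/\delta$. Since $K\Lambda\le(KM)^{1/4}\le M^{1/3}$, the quantity $K\Lambda\sqrt{\log(2M)/M}$ is bounded. So for $C_1$ large enough, Lemma \ref{lem:noise} gives
\begin{equation}\label{eq:room}
\|\tilde\Xi\|\le\Lambda/2,\qquad\max_{a,b}|\tilde\Xi_{ab}|\le\kappa/4 .
\end{equation}

\paragraph{Step 2: a subspace that nearly contains the factors.}
Let $\nu=\kappa/(8\Lambda)$ and $\omega=\Lambda\sqrt{K\epsilon}$. We construct a set $H$ and an orthogonal projection $\Pi$, with complement $\Pi^\perp=I-\Pi$, such that
\begin{equation}\label{eq:proj}
\begin{gathered}
\Pi e_a=e_a\ \ (a\in H),\qquad\|\Pi e_a\|\le\nu\ \ (a\notin H),\\
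\|\Pi^\perp G\|\le\omega,\qquad\rank\Pi\lesssim K^3\Lambda^2\ell .
\end{gathered}
\end{equation}
We use the standard determinant argument for ridge leverage scores \citep[see, e.g.,][]{Cohen16}. Let $U_H=\omega^2I+\sum_{a\notin H}g_ag_a^\tp$. Start from $H=H_0$. While some $a\notin H$ has $g_a^\tp U_H^{-1}g_a>\nu^2/2$, add it to $H$. Each addition lowers $\log\det(U_H/\omega^2)$ by at least $\nu^2/2$. This quantity is nonnegative, and by Lemma \ref{lem:structure} it starts at no more than $K\log(1+C/\epsilon)\lesssim K\ell$. So the process stops with $|H|\lesssim t+K\ell/\nu^2\lesssim K^3\Lambda^2\ell$.

Let $\sigma_k$ and $u_k$ be the nonzero singular values and the left singular vectors of $G$ with its rows in $H$ set to zero. Let $\Pi$ project onto the span of the $e_a$ with $a\in H$ and the $u_k$ with $\sigma_k\ge\omega$. For $a\notin H$,
$$\|\Pi e_a\|^2\le2\sum_k\frac{\sigma_k^2}{\sigma_k^2+\omega^2}(u_k)_a^2=2g_a^\tp U_H^{-1}g_a\le\nu^2 .$$
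The other properties in (\ref{eq:proj}) are immediate.

\paragraph{Step 3: inserting the noise.}
Set
$$E'=\Pi E\Pi+\Pi^\perp(\tilde\Xi+\Gamma)\Pi^\perp ,$$
where $\Gamma$ is diagonal, supported on $H^c$, and chosen so that $\diag(E')=0$. A correction of this form is used by \citet{Saunderson12}. To see that $\Gamma$ exists, note that for any matrix $A$ and $a,b\notin H$,
\begin{equation}\label{eq:entry}
|(\Pi A\Pi)_{ab}|\le\nu^2\|A\|,\qquad|(\Pi^\perp A\Pi^\perp)_{ab}-A_{ab}|\le2\nu\|A\| .
\end{equation}
So the map $\Gamma\mapsto\diag(\Pi^\perp\Gamma\Pi^\perp)$ on diagonal matrices supported on $H^c$ is within $2\nu\le1/2$ of the identity. Its inverse has norm at most $2$. The diagonal entries to be cancelled vanish on $H$, and elsewhere they are at most $\Lambda\nu^2+\Lambda\nu\le\kappa/4$ in size. Hence $\Gamma$ exists and $\|\Gamma\|\le\kappa/2$.

We check that $E'\in\calE$. Its two terms act on orthogonal subspaces, so $\|E'\|\le\Lambda$ by (\ref{eq:room}). If $a,b\in H$, then $E'_{ab}=E_{ab}$. If $a\in H$ and $b\notin H$, then $|E'_{ab}|=|e_a^\tp E\Pi e_b|\le\Lambda\nu\le\kappa$. If $a\ne b$ are both outside $H$, then (\ref{eq:room}) and (\ref{eq:entry}) give
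$$|E'_{ab}|\le\Lambda\nu^2+\kappa/4+\Lambda\nu+\nu\kappa\le\kappa .$$

The matrix $E'$ is nearly optimal. Indeed, $E'-E$ has zero diagonal and $\Pi(E'-E)\Pi=0$. Also $G-\Pi G\Pi=\Pi^\perp G+\Pi G\Pi^\perp$ has nuclear norm at most $2K\omega$. Therefore
$$|\ip{E'-E}\Omega|=|\ip{E'-E}{G-\Pi G\Pi}|\le4K\Lambda\omega\le4\sqrt{M\epsilon}.$$
Let $Y'=\delta T(I+E')T\in\calY$. It has the same diagonal as the maximizer $Y$, so for every $\Theta$,
$$P_{\rm CSM}(\Theta)\ge P_{\rm CSM}(\Theta_*)-\ip{Y'}{\Theta-\Theta_*}-4\delta\sqrt{M\epsilon}.$$
Comparing the objective (\ref{eq:pen}) at $\hT$ and at $\Theta_*$ now gives
\begin{equation}\label{eq:basic}
D(\hT)+\ip{S-Y'-\Sigma_*}{\hT-\Theta_*}\le4\delta\sqrt{M\epsilon}.
\end{equation}

\paragraph{Step 4: the remaining error.}
Let $\Delta=E'-\tilde\Xi$. Then $S-Y'-\Sigma_*=(S-\Xi-\Sigma_*)-\delta T(I+\Delta)T$, so
$$\|S-Y'-\Sigma_*\|_{\Theta_*}\le C\sqrt{KM/N}+\delta\|I+\Delta\|_\Omega .$$
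We have $\|\Delta\|\le2\Lambda$ and $|\Delta_{ab}|\le2\kappa$. Moreover, $\Delta-\Pi^\perp\Gamma\Pi^\perp$ has rank at most $2\rank\Pi$ and norm $O(\Lambda)$. Hence $\|I+\Delta\|_F^2\lesssim M+K^3\Lambda^4\ell\lesssim M$.

Let $\Omega_0$ be the $H_0\times H_0$ block of $\Omega$, padded with zeros. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part, so $\Omega\preceq16I+2\Omega_0$. Thus
$$\|I+\Delta\|_\Omega^2\lesssim\|I+\Delta\|_F^2+t\|I+\Delta\|^2+\|I+\Delta\|_{\Omega_0}^2 .$$
Here $\|I\|_{\Omega_0}\le\tr\Omega_0=t$, and part 2 of Lemma \ref{lem:structure} gives
$$\|\Delta\|_{\Omega_0}^2\le16K^2\sum_{a,b\in H_0}\theta_a\theta_b\Delta_{ab}^2\le t^2 .$$
So $\|I+\Delta\|_\Omega^2\lesssim M+K^2\Lambda^4\lesssim M$.

Finally, $\delta^2M=C_1^2K^{3/2}M^{3/2}\sqrt\ell/N$. This is at least $KM/N$, and it is an arbitrarily small multiple of $\epsilon$ when $C$ is large. Applying Lemma \ref{lem:loss} to (\ref{eq:basic}) gives $D(\hT)\lesssim\sqrt{\delta^2M\epsilon}+\delta^2M$. Hence $D(\hT)\le\epsilon$ for $C$ large enough. \hfill$\blacksquare$

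\end{document}
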